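# EVA: Estimation with Audits Is Minimax Optimal up to a Universal Constant for Non-stationary Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *UEP: Unifying Estimation and Prediction for Non-stationary Multi-armed Bandits* studies means that drift by at most $C((t-s)/t)^d$. It states a regret bound of $O(K^{(3d+2)/(2d+1)}T^{(d+1)/(2d+1)}\sqrt{\log KT})$, assuming an accurate predictor and sufficient exploration. We drop both assumptions and determine the minimax regret up to a universal constant. For $d\le1$ it is
$$\Theta\big(\min\{T,\ \sqrt{KT}+C^{1/(2d+1)}K^{d/(2d+1)}T^{(d+1)/(2d+1)}\}\big).$$
Our main theorem lets every arm have its own $C_i$ and $d_i$. One algorithm, EVA, whose only input is $K$, is within a universal constant of the minimax regret for every such profile at every horizon. Adaptation therefore costs neither a factor $\log T$ nor a factor $\log K$.

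## 1 Introduction

In a non-stationary multi-armed bandit (MAB), old observations lose their value, and a learner must decide how often to measure each arm again. The right frequency depends on how fast the arm moves. This speed is rarely known and can differ widely between arms.

UEP combines a windowed average with a learned predictor. Its guarantee assumes that the predictor has squared error $O(1/N)$ after $N$ samples, and that every arm receives an $\Omega(1/K)$ share of each window. Suk (2024) obtains the optimal exponents adaptively without such assumptions. That bound loses a factor $\log K\log^2T$ and treats every arm as if it were the roughest.

These logarithms come from union bounds over arms and times and from exploring at many scales. *Does a learner that knows nothing about the drift have to pay any of them?* We show that it does not. Our contributions are:

1) **An exact rate**: We characterize the minimax regret, up to universal constants, for every profile of arm-wise smoothness. 2) **Adaptation at constant cost**: One anytime algorithm attains all these rates. 3) **A search without union bounds**: Its audit finds an underestimated arm even when no single episode of underestimation lasts long enough to be significant among $K$ arms.

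## 2 Related Work

**Non-stationary MAB:** Besbes, Gur & Zeevi (2014) treat a known variation budget. Krishnamurthy & Gopalan (2021), Manegueu, Carpentier & Yu (2021) and Jia et al. (2023) treat known smoothness. The closest result is Suk (2024, arXiv:2407.08654). For $(\beta,\lambda)$-Hölder gaps, it proves a lower bound of order $\min\{T,\sqrt{KT}+\lambda^{1/(2\beta+1)}K^{\beta/(2\beta+1)}T^{(\beta+1)/(2\beta+1)}\}$. It also shows that the algorithm of Suk & Kpotufe (2022) matches this within $\log K\log^2T$. That model additionally covers rough means with smooth gaps and higher derivatives, which we do not treat.

**Heterogeneous arms:** Slivkins & Upfal (2008) study Brownian arms with individual volatilities. Levy, Touitou & Rosenberg (2026, arXiv:2611.37460) study classes of arms with different switching rates, with bounds up to logarithms. Zheng et al. (2019) study comparators that use few distinct arms.

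**Borrowed techniques:** Our index is in the spirit of MOSS (Audibert & Bubeck, 2009). Checking for a change of size $g$ at a rate proportional to $g$ comes from Auer, Gajane & Ortner (2019). Testing an optimistic value from both sides comes from Wei & Luo (2021). Zhang (2026, arXiv:2609.13547) separates main rounds from challenge rounds and doubles a parameter as evidence accumulates, as we do. Our search builds on staying with a winner (Robbins, 1952), and its analysis uses Riesz's rising-sun argument.

## 3 Problem Formulation

**Non-stationary multi-armed bandit problem:** There are $K\ge2$ arms. The rewards $r_{i,t}$ are independent, their means $\mu_{i,t}\in[0,1]$ are fixed in advance, and $r_{i,t}-\mu_{i,t}$ is 1-sub-Gaussian. This covers rewards in $[0,1]$. It also covers UEP's Gaussian noise, after dividing the rewards by $\max(1,\sigma_{\max})$.

**Definition 1** (Environmental changes). *A profile is a list $\mathbf p=(C_i,d_i)_{i\le K}$ with $C_i\ge0$ and $0<d_i\le2$. The class $\mathcal E(\mathbf p)$ contains the environments in which, after some relabelling of the arms,*
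$$|\mu_{i,t}-\mu_{i,s}|\le C_i\left(\frac{t-s}{t}\right)^{d_i}\qquad\text{for all } i \text{ and } s<t.$$

UEP's model is the case of equal pairs. An exponent above 2 implies the condition with exponent 2.

**Optimization objective:** The regret is $R(T)=\sum_{t\le T}(\mu_t^*-\mu_{I_t,t})$, where $\mu_t^*=\max_i\mu_{i,t}$.

**Definition 2** (Rate of a profile). *Let*
$$m_i(\epsilon,T)=\begin{cases}\max\{1,(C_i/\epsilon)^{1/d_i}\},&d_i\le1,\\ \max\{1,C_iT^{1-d_i}/\epsilon\},&d_i>1.\end{cases}$$
*Sort these as $m_{(1)}\ge\dots\ge m_{(K)}$, and let $h=\max_j\min\{j,m_{(j)}\}$ be their Hirsch index. Let $\epsilon_T$ be the unique positive root of*
$$T\epsilon^2=\sum_i m_i+Kh,$$
*and set $\Psi(T)=T\min\{1,\epsilon_T\}$.*

Here $m_i$ counts how often arm $i$ can move by $\epsilon$. The term $\sum_i m_i$ pays for tracking the arms, and $Kh$ pays for discovering which ones move.

## 4 Theory

We first describe the parts of EVA needed to state the results. Section 5 specifies it fully.

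For $n=1,2,4,\dots$, an *epoch* consists of rounds $2n+1,\dots,4n$. These form $n$ *steps*, each with a main round and an audit round. Within an epoch, $t$ indexes steps and $\mu_{i,t}$ is the mean in the main round.

An epoch is divided into *phases*, whose *level* $\epsilon$ doubles from one to the next. At each step EVA posts a *price* $P_t\in[0,1]$, an optimistic estimate of $\mu_t^*$. Write
$$e_{i,t}=\mu_{i,t}-P_t,\qquad D_t=(\mu_t^*-P_t)_+,\qquad \nu=n\epsilon^2/K\ge1.$$
The audit *flags* arms that appear to exceed the price. The *shortfall* is the running sum of price minus reward over all pulls of the phase. A phase ends when it has at least $H\nu$ flags or its shortfall exceeds $H'n\epsilon$.

The universal constants $A,J,\gamma_0,H,H'$ are chosen sufficiently large, in that order. The symbol $\lesssim$ hides constants that may depend on the first three only.

**Definition 3** (Admissible level). *A level $\eta$ is admissible for an epoch if there are positive integers $w_i$ such that:*

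1. *the mean of arm $i$ differs by at most $\eta$ between rounds of the epoch at distance at most $2w_i$;*
2. $\sum_i1/w_i\le\eta^2$;
3. *at most $n\eta^2/K$ arms have $w_i<K/\eta^2$.*

Larger levels are then admissible with the same $w_i$. Also $w_i\ge\eta^{-2}$, and arm $i$ varies by at most $\eta\lceil m/w_i\rceil$ over $m$ consecutive steps.

### 4.1 Quantifying the Cost of a Phase

The next three lemmas concern a phase of level $\epsilon\le1/\gamma_0$, conditionally on the history at its start.

**Lemma 1** (Optimism). *Let $\eta\ge\epsilon$ be admissible, and let the phase last $N$ steps. With or without the shortfall rule,*
$$\mathbb E\sum_tD_t\lesssim\eta\,\mathbb EN+Hn\sqrt{\epsilon\eta}.$$

The proof, in Appendix A.6, bounds the sum of $D_t$ between consecutive flags.

**Lemma 2** (Few flags). *If $\epsilon$ is admissible and the shortfall rule is disabled, the expected number of flags is $\lesssim\sqrt H\,\nu$.*

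The proof, in Appendix A.7, shows that an arm is rarely flagged once it is measured often enough.

**Lemma 3** (Cost). *Under the conditions of Lemma 2, the expected regret of the phase and its expected maximal shortfall are both $\lesssim Hn\epsilon$.*

The proof is in Appendix A.8.

### 4.2 Regret Bound

**Theorem 1.** *There are universal constants $c_1,c_2>0$ such that the following hold for all $K\ge2$, all $T\ge1$ and every profile $\mathbf p$.*

*(a) EVA satisfies $\mathbb E[R(T)]\le c_2\Psi(T)$ on every environment in $\mathcal E(\mathbf p)$.*

*(b) Every algorithm, even one that knows $\mathbf p$ and $T$, has $\mathbb E[R(T)]\ge c_1\Psi(T)$ on some environment in $\mathcal E(\mathbf p)$. The rewards may be taken Bernoulli or unit-variance Gaussian.*

Part (a) is proved in Appendix A.9 and part (b) in Appendix A.10. For equal pairs we have $h\le m_1$, and solving the equation in Definition 2 gives the following.

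**Corollary 1.** *In UEP's model, the minimax regret and the worst-case regret of EVA are both of order*
$$\begin{cases}\min\{T,\ \sqrt{KT}+C^{\frac1{2d+1}}K^{\frac d{2d+1}}T^{\frac{d+1}{2d+1}}\},&0<d\le1,\\[2pt] \min\{T,\ \sqrt{KT}+(CK)^{1/3}T^{1-d/3}\},&1<d\le2.\end{cases}$$

For $d\le1$, this saves a factor $K^{(2d+2)/(2d+1)}\sqrt{\log KT}$ over UEP and $\log K\log^2T$ over Suk (2024). For $d>1$, it also lowers UEP's exponent of $T$. It further shows that the lower bound $\Omega(K^{1/3}T^{1-d/3})$ stated in the UEP paper cannot hold for $d<1$.

Unequal profiles give polynomial gains. Suppose that $K\le T$, one unknown arm has $C_i=d_i=1$, and the others are constant. Then $\Psi(T)\asymp\sqrt{KT}+T^{2/3}$, whereas a bound based on the roughest arm gives $K^{1/3}T^{2/3}$.

## 5 Our Method

### 5.1 General Algorithm

---

**Algorithm 1** EVA, in an epoch of $n$ steps (rounds 1 and 2 are played arbitrarily)

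1. Let $\epsilon$ be the least integer power of two with $\epsilon\ge\sqrt{K/n}$.
2. Start a phase: discard all state and set the flag counts $f_i$ to zero. If $\epsilon>1/\gamma_0$, play arbitrarily until the epoch ends.
3. At each step $t$:
   - Open the windows that are due. Let $P_t$ be the largest index of an open window.
   - In the main round, pull that window's arm. Give the reward to that window only.
   - In the audit round, pull the arm requested by the audit. If there is no request, repeat the main arm.
   - If the audit flags arm $i$, increase $f_i$ by one and restart the audit, keeping the windows. Of simultaneous flags, keep one.
   - If $\sum_if_i\ge H\nu$ or the shortfall exceeds $H'n\epsilon$, double $\epsilon$ and go to line 2.

---

### 5.2 Key Modules

#### 5.2.1 Window-Based Estimator

A *window* belongs to one arm, starts without data, and stays open for a lifetime fixed at its opening. There are three kinds.

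- **Base windows.** Every $W_0=K/\epsilon^2$ steps from the start of the phase, each arm gets a window of lifetime $W_0$.
- **Extra windows.** If $f_i\ge1$, let $W_i=\lceil n/(Kf_i)\rceil$. If arm $i$ has had no base or extra window opened in $(t-W_i,t]$, it gets one of lifetime $W_i$.
- **Scouts.** Every $W_s=\lceil\sqrt K\rceil/\epsilon^2$ steps from the start of the phase, open $\lceil\sqrt K\rceil$ windows of lifetime $2W_s$ on independent uniform arms.

Base and extra windows are called *regular*. Put $\beta_g(k)=g(kg^2)^{-3/4}$. A window starts with index $U_0=1$. After rewards $r_1,\dots,r_k$ with average $\bar r_k$, let $O_k=\sum_{j\le k}(U_{j-1}-r_j)$ and
$$U_k=\operatorname{clip}_{[0,1]}\Big(\bar r_k+2\beta_\epsilon(k)-\epsilon^2(O_k-8\epsilon k)_+\Big).$$
The last term is a penalty that corrects a window whose arm has declined. Scouts omit it.

#### 5.2.2 Audit Schedule

The audit works at all *scales* $g=\gamma\epsilon\le1$ with $\gamma\in\{\gamma_0,4\gamma_0,16\gamma_0,\dots\}$, where $\gamma_0$ is a power of four. Each scale has parameters
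$$Q=\frac1{\epsilon g}=\frac{\gamma}{g^2},\qquad b=\frac{\sqrt\gamma}{g^2},\qquad L=\lceil(K\gamma^2)^{1/100}\rceil.$$
Taking $\gamma_0$ large makes every $L$ large.

The steps since the last restart are cut into *cells* of length $Q$. Cell $\ell$ has an independent uniform *mark* $u_\ell$. *Slot* $\ell$ consists of $b$ consecutive steps. It starts at $u_\ell$, or immediately after slot $\ell-1$ if that is later. Since $2b\le Q$, a delayed slot ends in its own cell, and every slot lies in $[u_\ell,u_\ell+2b)$.

A step of a slot is *free* if it lies in no slot of a larger scale. A larger scale, with parameters $Q'$ and $b'$, occupies at most $b'(b/Q'+3)$ steps of the slot. These terms sum to at most $b(\gamma^{-1/2}+3/7)<b/2$, so at least half the steps are free.

A *test* of arm $i$ against a threshold $v$ pulls $i$ in the audit rounds of the free steps of one slot. It *fails*, and stops, as soon as $\bar r_k+2\beta_g(k)<v+3g$. It *passes*, and stops, if it survives $b/2$ samples.

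#### 5.2.3 Arm Selection in the Audit

Each scale runs one *investigation* at a time, by the following rules.

1. Before each slot, the current investigation is dropped with probability $1/(4L)$. If none is in progress, one starts on a uniform arm with one token.
2. Each slot costs one token and is used to test that arm. The investigation ends when no tokens remain at the end of a slot.
3. The tests of an investigation are grouped into consecutive *runs*. A run ends as soon as it has at least as many failures as passes.
4. The threshold of a test is the smallest price at the marks of its run so far, including its own mark.
5. At the end of its slot, a test that survived $k$ samples earns $\lfloor g^2k/J\rfloor$ tokens. If it is the $p$-th pass of its run, it earns $\gamma p$ more.
6. When the total earnings of an investigation reach $L$, the scale *halts*. It flags the arm at the end of the cell in which that slot ends. Its slots continue to be scheduled.

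An investigation thus uses at most $L$ slots. It cannot run out of tokens in the middle of a run, because each pass earns at least two.

## 6 Conclusion

The minimax regret under arm-wise smooth drift is $\Theta(\Psi(T))$, and it is attainable without knowing the profile or the horizon. The result is theoretical. The constants in the upper bound are very large, and we report no experiments. Finding a practical algorithm with the same guarantee remains open.

## A Derivation

In A.2–A.8 we fix a phase of level $\epsilon\le1/\gamma_0$ and an admissible $\eta\ge\epsilon$. For the analysis, we let the windows keep running after the phase ends and freeze the means after the epoch ends.

### A.1 Concentration

**Lemma 4.** *Let $S_k$ be the partial sums of conditionally 1-sub-Gaussian noise, and let $0<g\le1$. There are a nondecreasing adapted process $Z\ge1$ and a supermartingale $M$ with $M_0=1$ such that, for a universal $c_0$, we have $M\ge e^{Z/8}/c_0$ and, for every $k$ so far,*
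$$|S_k|/k\le g+\beta_g(k)+\sqrt{Z/k}\le2\beta_g(k)+2gZ^{3/2}.\tag{1}$$

*Proof.* Let $\psi(x)=x+x^{-1/2}$. Let $Z$ be the least integer $z\ge1$ such that $S_k^2\le k(z+\psi(kg^2))$ for all $k$ so far. This gives the first inequality. The second follows from Young's inequality $\sqrt{Z/x}\le x^{-3/4}+Z^{3/2}$.

Let $\psi_j=\min_{2^j\le k<2^{j+1}}\psi(kg^2)$. The sum $\sum_{j\ge0}e^{-\psi_j/4}$ is bounded uniformly in $g$. For each $z\ge1$, each $j\ge0$ and each sign, take the supermartingale $\exp(\pm\lambda S_k-\lambda^2k/2)$ with $\lambda=2^{-j-1}\sqrt{2^j(z+\psi_j)}$. Stop it when it reaches $e^{(z+\psi_j)/4}$. A violation at level $z$ in block $j$ stops one of these two processes.

Let $M$ be the normalized mixture of these processes, with weights $e^{-z/8-\psi_j/4}$, and of the constant 1, with weight one. The total weight is bounded. If $Z\ge2$, level $Z-1$ has been violated, and its term contributes at least $e^{(Z-1)/8}$ before normalization. ∎

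We apply Lemma 4 to each window with $g=\epsilon$, and to each test at its own scale. In particular, $\mathbb P(Z\ge z)\le c_0e^{-z/8}$.

Only one window is updated per step, so a product of their processes $M$ is a supermartingale. Hence, for any family of windows whose membership is decided at opening,
$$\mathbb E\prod\big(e^{Z/8}/c_0\big)\le1.\tag{2}$$

### A.2 Error of a Window

**Lemma 5.** *Suppose the mean of a window's arm has stayed in $[x,x+\omega]\subseteq[0,1]$ since the opening. Then*
$$O_k\le(\omega+7\epsilon)k+13Z/\epsilon.\tag{3}$$
*If the window is regular, then also*
$$O_k\le\omega/\epsilon^2+17\epsilon k+16Z/\epsilon.\tag{4}$$

*Proof.* Put $y_0=1$ and $y_j=\epsilon+3\beta_\epsilon(j)+\sqrt{Z/j}$. By (1), $U_j\le x+\omega+y_j$. We have $\sum_{j\le k}\beta_\epsilon(j)\le4k\beta_\epsilon(k)\le\epsilon k+3/\epsilon$ and $2\sqrt{Zk}\le\epsilon k+Z/\epsilon$. Therefore
$$\sum_{j<k}y_j\le5\epsilon k+11Z/\epsilon,\qquad |S_k|\le2\epsilon k+2Z/\epsilon,$$
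which proves (3).

Let $B_j=O_j-8\epsilon j$, and let $j<k$ be the last index with $B_j\le\omega/\epsilon^2$. For $j<l<k$ the penalty exceeds $\omega$, so $U_l\le x+y_l$. Thus $B_k\le B_j+\omega+\sum_{l<k}y_l+|S_k|+|S_j|$, which proves (4). ∎

By (1), $U_k$ is at least $x-2\epsilon Z^{3/2}$ minus the penalty. An open window of arm $i$ therefore gives
$$e_{i,t}\le\begin{cases}\omega+2\epsilon Z^{3/2}&\text{for a scout},\\ 16\epsilon Z^{3/2}&\text{for a regular window with }\omega\le\epsilon,\\ 13K\eta^3/\epsilon^2+18\epsilon Z^{3/2}&\text{for a base window}.\end{cases}\tag{5}$$
The second line uses (3). The third uses (4) with $k\le W_0$ and $\omega\le2K\eta^3/\epsilon^2$.

### A.3 Few Arms Exceed the Price

When $\eta=\epsilon$, call arm $i$ *covered* if $w_i\ge W_0$ or $f_i\ge n/(Kw_i)$. A covered arm has an open regular window that was opened in $(t-w_i,t]$. Let $G_t$ be the sum of $e_{i,t}$ over the covered arms with $e_{i,t}>\gamma_0\epsilon/2$.

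**Lemma 6.** *If $\eta=\epsilon$, then $G_t\lesssim\epsilon(1+\Pi_t)+\sqrt{\epsilon D_t}$ for a variable $\Pi_t\ge0$ with $\mathbb E\Pi_t\le1$.*

*Proof.* For each arm, select the first regular window opened in $(t-w_i,t]$ whose lifetime includes $t$, if there is one. For $k\ge0$, let $\Pi^{(k)}$ be the product in (2) over the selected windows of arms with $\mu_{i,t}\ge\mu_t^*-k\epsilon$. Put $\Pi_t=\sum_k\Pi^{(k)}/((k+1)(k+2))$.

If $G_t>0$, take $k=\lceil D_t/\epsilon-\gamma_0/2\rceil\le D_t/\epsilon$. The product $\Pi^{(k)}$ includes every arm counted in $G_t$. Each arm in it has $e_{i,t}>(\gamma_0/2-1)\epsilon$, so by (5) its factor is at least $e^{Z_i/16}$. Hence
$$\sum_i Z_i\le16\log\big((k+2)^2\Pi_t\big).$$
The claim follows from $G_t\le16\epsilon(\sum_iZ_i)^{3/2}$. ∎

Now let $\eta\ge\epsilon$ be general. Fix a step $t$ and a scale $g$, and consider the prices obtained by ignoring all flags from step $t$ on. Let $I$ be the set of steps within $2LQ$ of $t$ that do not precede the phase.

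An arm is *quiet* at $t$ if all its means during $I$ are at most $\min_{s\in I}P_s+g$. The step $t$ is *calm* if at most $KL^{-3}$ arms are not quiet.

**Lemma 7.** *If $g\ge\gamma_0\eta$ and $\eta/\epsilon\le L^2$, then $\mathbb P(t\text{ is not calm})\le e^{-L}$.*

*Proof.* Note that $|I|\le5L/(\gamma\epsilon^2)$.

*Case $K\ge L^{20}$.* One batch of scouts is open throughout $I$. Call an arm slow if $w_i\ge2W_s$. The number of other arms is at most $2W_s\eta^2\le4\sqrt KL^4\le KL^{-3}/2$. Let $\mathcal T$ consist of the $\lfloor KL^{-3}/2\rfloor$ slow arms with the largest means at $t$.

If $t$ is not calm, some slow arm outside $\mathcal T$ is not quiet. Then, at some $s\in I$, every $i\in\mathcal T$ has $e_{i,s}\ge g-2\eta$. By (5), every scout of the batch on an arm of $\mathcal T$ has $e^{Z/8}/c_0\ge2$.

The number $F$ of these scouts is binomial, with mean at least $\sqrt KL^{-3}/4$. Applying (2) given the scouts' arms bounds the probability by $\mathbb E2^{-F}\le e^{-L^7/8}$.

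*Case $K<L^{20}$.* The definition of $L$ gives $\gamma\ge L^{30}$. Hence $|I|\le\eta^{-2}\le w_i$ for all $i$, and an arm that is not quiet has $e_{i,s}\ge g/2$ for some $s\in I$. Since $K\eta^3/\epsilon^2\le L^{26}\epsilon$, (5) forces $Z\ge L^2$ for one of at most $2K$ base windows. This has probability at most $2L^{20}c_0e^{-L^2/8}\le e^{-L}$. ∎

### A.4 Behavior of an Investigation

A *stage* is the period between two restarts of the audit. Fix a stage. Its *main data* are the history at its start, all main-round rewards, and the scouts' arms. The main data determine the prices that would arise if there were no further flag. We use these prices below, since they equal the real ones during the stage. The main data are independent of the stage's audit randomness.

Let each scale run against these prices until it flags, at step $\tau_g$. Let $\tau$ be the minimum of all $\tau_g$ and the last step of the epoch. Let $\sigma_g$ be the same minimum with $\tau_g$ omitted.

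Given the main data and all marks, the scales use disjoint rounds and are independent. **When studying one scale, we condition on the main data, all marks, and the other scales.**

Suppose the means in a slot are at most $v+g-\Delta$, where $\Delta\ge0$. By (1), surviving $k$ samples requires $g+\Delta\le3\beta_g(k)+\sqrt{Z/k}$, and hence
$$k\le11Zg^{-2}(1+\Delta/g)^{-4/3}.\tag{6}$$
Call a test *null* if the means in its slot are at most $v+g$.

In the other direction, (1) lets us fix $A$ with the following property. With probability at least $1-10^{-5}$, a test survives for as long as its means are at least $v+(A-1)g$.

**Lemma 8.** *The earnings of an investigation before its first non-null test are stochastically dominated by an integer variable $Y\ge0$ with $\|Y\|_{100}\le1/7$.*

*Proof.* By (6), a null test passes with probability at most $\delta=c_0e^{-\sqrt\gamma/176}$. A run without a pass earns at most $\lfloor11Z/J\rfloor$. A run with $p\ge1$ passes earns at most $2\gamma p^2$. Reaching $p$ passes requires $p$ passes among the first $2p$ tests, which has probability at most $(4\delta)^p$.

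For large $J$ and $\gamma_0$, the earnings of a run are therefore conditionally dominated by a fixed integer law with $L^{100}$-norm at most $1/8$. Each token pays for at most one further run. So we may take $Y$ to be the number of descendants in a Galton–Watson tree with this offspring law. By Minkowski's inequality, generation $j$ has norm at most $8^{-j}$. ∎

In particular, an investigation reaches its $(j+1)$-th slot through null tests with probability at most $\pi_j=\mathbb P(Y\ge j)$. We have $\sum_{j\ge1}\pi_j\le1/7$ and $\sum_{j\ge0}(j+1)\pi_j\lesssim1$.

Call a slot *prompt* for arm $i$ if it starts at its mark and, when $w_i<b$, at least half of its first $w_i$ steps are free. Put $\rho_i=32J/(g^2w_i)$.

**Lemma 9.** *Let $g\ge\gamma_0\eta$. Let $\mathcal P$ be a fixed set of slots that are prompt for $i$ and satisfy $e_{i,u_\ell}\ge Ag$. Call $\ell\in\mathcal P$ dense if, for every $m\le L$, at least $\rho_im$ of the slots $\ell,\dots,\ell+m-1$ lie in $\mathcal P$.*

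*(a) Among the first $R$ slots, at most $\rho_i(R+L)$ members of $\mathcal P$ are not dense.*

*(b) An investigation of $i$ that starts in a dense slot halts the scale with probability at least $1/4$.*

*Proof.* (a) Take the first non-dense member and an interval witnessing this, then repeat to the right of that interval. The intervals are disjoint, cover the non-dense members, and have total length at most $R+L$. In each of them, $\mathcal P$ has density below $\rho_i$.

(b) Ignore dropping for now. We group the visited slots of $\mathcal P$ into trials. A *paid* trial will earn at least $2/\rho_i$ tokens for each slot of $\mathcal P$ in it.

Suppose $w_i<8Q$. Then each slot of $\mathcal P$ is a trial.

- If $w_i\ge b$, it is paid when the test passes, which earns at least $\gamma\ge g^2w_i/8$.
- If $w_i<b$, it is paid when the test survives $\lceil w_i/2\rceil$ samples, which earns at least $g^2w_i/(4J)$.

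In both cases the relevant means are at least $v+(A-1)g$. So the trial is unpaid with probability at most $10^{-5}$.

Suppose $w_i\ge8Q$, and put $k=\lfloor w_i/Q\rfloor-1\ge w_i/(2Q)$. Now each run that meets $\mathcal P$ is a trial, and it is paid when its length $l$ is at least $k$. A finished paid run has $l/2$ passes and earns at least $\gamma l^2/8\ge l\,g^2w_i/16$.

Thresholds never rise within a run. Hence, for $k$ slots from the run's first slot in $\mathcal P$, each test fails with probability at most $10^{-5}$. If the run ends at the $j$-th of these slots, at least half of those $j$ tests failed. This has probability at most $(2\cdot10^{-5/2})^j$.

In either regime, let $X$ be the number of slots of $\mathcal P$ in a trial if it is unpaid, and zero otherwise. Conditionally on the past,
$$\mathbb Ee^{4X}\le1+\sum_{j\ge1}(2e^410^{-5/2})^j\le e.$$
Apply Ville's inequality to $\exp(4\sum_{j\le q}X_j-q)$. With probability at least $1-1/e$, we have $\sum_{j\le q}X_j\le q/2$ for all $q$. On this event, at the end of every run, at least half of the visited slots of $\mathcal P$ lie in paid trials.

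Running out of tokens after $m\le L$ slots means having earned $m-1$. But density gives earnings of at least $(\rho_im/2)(2/\rho_i)=m$. So the investigation halts the scale instead. Independently, it avoids being dropped with probability at least $3/4$. ∎

### A.5 From Marks to Steps

Under the conditioning of A.4, let $a_\ell$ be the probability that the scale has not halted before slot $\ell$, with $a_\ell=1$ for $\ell\le1$. Let $s_\ell\le a_\ell$ be the probability that an investigation starts in slot $\ell$.

**Lemma 10.** *Let $\phi\ge0$ be a function of the step that is determined by the main data. Then*
$$\mathbb E\sum_{\ell:\,u_\ell\le\tau}\phi(u_\ell)=\frac1Q\,\mathbb E\sum_{t\le\tau}\phi(t),\tag{7}$$
*and for each $0\le j<L$,*
$$\mathbb E\sum_{\ell:\,u_\ell\text{ calm}}s_\ell\,\mathbf 1\{u_{\ell+j}\le\sigma_g\}\,\phi(u_{\ell+j})\le\frac2Q\,\mathbb E\sum_{t\le\tau}\phi(t).\tag{8}$$

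*Proof.* Cells of different scales are nested, so scales at most $g$ flag only at the ends of $g$-cells. Larger scales do not depend on $u_\ell$. For $t$ in cell $\ell$, the variable $\phi(t)\mathbf 1\{t\le\tau\}$ is therefore independent of $u_\ell$. This gives (7).

Suppose $u_\ell$ is calm and an investigation starts in slot $\ell$. Tests of quiet arms during $I$ are null. By Lemma 8, the scale halts before slot $\ell+L$ with probability at most $L(L^{-3}+\pi_L)\le1/2$. Hence $s_\ell\le2a_{\ell+j}$. Moreover, $a_{\ell+j}\mathbf 1\{u_{\ell+j}\le\sigma_g\}$ is at most the conditional probability of $u_{\ell+j}\le\tau$. Now apply (7). ∎

### A.6 Proof of Lemma 1

We have
$$D_t\lesssim\eta+\sum_{g\ge\gamma_0\eta}g\,\mathbf 1\{D_t\ge Ag\}.$$
Call a scale *small* if $L^2<\eta/\epsilon$. At the other scales, Lemma 7 shows that non-calm steps contribute at most $n\sum_gge^{-L}\lesssim n\epsilon$ in expectation over the phase.

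Call $t$ *bad* at scale $g$ if $D_t\ge Ag$ and either the scale is small or $t$ is calm. At a bad step the optimal arm is not quiet. So bad steps exist only at small scales and at scales with $L^3\le K$. Since $L$ grows geometrically, its sum over these scales is $\lesssim K\sqrt{\eta/\epsilon}$. We consider only these scales.

**Step 1: Pass to slots.** Fix a stage and count steps from its start. Let $\tau'\le\tau$ be its actual length, which the shortfall rule may shorten. Let $\mathcal P_i$ consist of the slots that are prompt for $i$ and whose mark is bad with optimal arm $i$, with ties broken in a fixed way.

Condition on the main data, on the history before cell $\ell-1$, and on $u_\ell=t$. The slot is delayed with probability at most $b/Q=\gamma^{-1/2}$. Any given step from $t$ on lies in a slot of a larger scale with probability at most $\sum2b'/Q'\le2\gamma^{-1/2}$. By Markov's inequality, the slot is prompt with probability at least $1/2$.

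Call slot $\ell$ *reached* if $\ell=1$ or cell $\ell-1$ begins by step $\tau'$. Since $gQ=1/\epsilon$,
$$g\,\mathbb E\#\{\text{bad }t\le\tau'\}\le\frac2\epsilon\,\mathbb E\#\Big\{\text{reached slots in }\bigcup_i\mathcal P_i\Big\}.\tag{9}$$

**Step 2: Count the non-dense slots.** At most $\tau'/Q+2$ slots are reached, and $\sum_i\rho_i\le32J\eta^2/g^2\le1$. By Lemma 9(a), the number of reached non-dense slots is at most
$$\frac{32J\eta^2}{g^2}\cdot\frac{\tau'}Q+L+2.$$

**Step 3: Count the dense slots.** Use the conditioning of A.4. Let $\mathcal N$ be the set of dense slots $\ell$ for which cell $\ell+L$ ends before $\sigma_g$. At most $L+2$ other dense slots are reached, and at most two slots are reached after the halting slot. So the expected number of reached dense slots is at most $\sum_{\mathcal N}a_\ell+L+4$.

By Lemma 9(b), an investigation starting in $\mathcal N$ halts the scale with probability at least $1/(4K)$. These events are disjoint, and each implies $\tau_g<\sigma_g$. Thus
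$$\sum_{\mathcal N}s_\ell\le4K\,\mathbb P(\tau_g<\sigma_g).$$

At a small scale, dropping ensures that $a_\ell\le4Ls_\ell\le4\sqrt{\eta/\epsilon}\,s_\ell$. At any other scale $u_\ell$ is calm, so
$$a_\ell-s_\ell\le\sum_{1\le j<\min(L,\ell)}s_{\ell-j}(\pi_j+L^{-3})\le\tfrac12a_{\ell-L}.$$
Since $a_\ell$ is nonincreasing, $\sum_{\mathcal N}(a_{\ell-L}-a_\ell)\le L$. It follows that $\sum_{\mathcal N}a_\ell\le L+2\sum_{\mathcal N}s_\ell$.

In both cases, the expected number of reached dense slots is $\lesssim L+K\sqrt{\eta/\epsilon}\;\mathbb P(\tau_g<\sigma_g)$.

**Step 4: Sum.** The events $\{\tau_g<\sigma_g\}$ are disjoint across scales. Summing (9) over $g\ge\gamma_0\eta$ therefore gives $\lesssim\eta\,\mathbb E\tau'+(K/\epsilon)\sqrt{\eta/\epsilon}$ for the stage. There are at most $2H\nu$ stages, and $\nu K/\epsilon=n\epsilon$. ∎

### A.7 Proof of Lemma 2

Take $\eta=\epsilon$, so that Lemma 7 applies at every scale. By Definition 3, the number of flags on uncovered arms is at most
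$$\sum_{i:\,w_i<W_0}\lceil n/(Kw_i)\rceil\le2\nu.$$

By (7), the phase has at most $n/Q=\nu K\gamma$ marks of scale $g$ in expectation. A flag on a covered arm $i$ comes from an investigation of one of three types.

*Its first mark is not calm.* The expected number of these is at most $\nu K\gamma e^{-L}\lesssim\nu/\gamma$.

*It earns $L_i=\min\{L,g^2w_i/8\}$ tokens through null tests.* By Lemma 8, the probability of this, averaged over the arm, is at most
$$\frac1K\sum_iL_i^{-100}\le\frac1{K\gamma^2}+\frac8{Kg^2}\sum_i\frac1{w_i}\le\frac9{K\gamma^2}.$$
The expected number is again $\lesssim\nu/\gamma$.

*Its first mark is calm, and its first non-null test occurs while its earnings are below $L_i$.* The current run then has fewer than $w_i/(8Q)$ passes, and so at most $w_i/(4Q)$ earlier slots. As $w_i\ge\gamma Q$, the run's marks and the current slot lie within $w_i$ consecutive steps. Hence $e_{i,u}>g-\epsilon\ge g/2$ at the mark $u$ that set the threshold.

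The investigation reached that mark's slot through null tests. If this is its $(j+1)$-th slot, the probability of doing so is at most $\pi_j$. Apply (8) with $\phi(t)=K^{-1}\#\{i\text{ covered}:e_{i,t}>g/2\}$, and sum over $j$, scales and stages. The expected number of investigations of this type is $\lesssim(\epsilon/K)\,\mathbb E\sum_tG_t$.

By Lemma 6, Cauchy–Schwarz and Lemma 1,
$$\mathbb E\sum_tG_t\lesssim n\epsilon+\Big(n\epsilon\,\mathbb E\sum_tD_t\Big)^{1/2}\lesssim\sqrt H\,n\epsilon.$$
Adding the three types over all scales proves the lemma. ∎

### A.8 Proof of Lemma 3

Take $\eta=\epsilon$. Lemma 1 gives $\mathbb E\sum_tD_t\lesssim Hn\epsilon$.

**Step 1: Main rounds.** There are $\lesssim n\epsilon^2$ base windows and scouts. Arm $i$ gets at most $Kf_i$ extra windows, so there are $\lesssim Hn\epsilon^2$ windows in all. The lifetime of an extra window is at most the time since the arm's previous regular opening. Hence the regular lifetimes of each arm sum to at most $3n$.

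A regular window of lifetime $W$ has $\omega/\epsilon^2\le(1+W/w_i)/\epsilon$. A scout has $\omega k\le\epsilon k+4\epsilon W_s^2/w_i$, and the last term averages to at most $16/\epsilon$ over its arm. Sum (4) over regular windows and (3) over scouts. Writing $I_t$ for the main arm, we get
$$\mathbb E\sum_t(P_t-\mu_{I_t,t})\lesssim Hn\epsilon.$$
Both $\mu_t^*-\mu_{I_t,t}$ and $(P_t-\mu_t^*)_+$ are at most $P_t-\mu_{I_t,t}+D_t$. So both have expected sum $\lesssim Hn\epsilon$. An audit round that repeats the main arm costs at most $2\epsilon$ more than the main round.

**Step 2: Split the cost of a test.** Consider a test of arm $i$ with mark $u$, threshold $v$ and $k$ pulls. With $\Delta=(v-\mu_{i,u})_+$, its regret is at most
$$k\Delta+b\big((\mu_u^*-v)_++2\epsilon\big).\tag{10}$$

**Step 3: The first term.** By (6), $\mathbb E[k\Delta]\lesssim\varphi(\Delta/g)/g$, where $\varphi(y)=y(1+y)^{-4/3}\le1$. For every fixed $\Delta$, we have $\sum_g\varphi(\Delta/g)\lesssim1$.

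Consider investigations that start at a calm mark on a quiet arm, and in them the tests that open a run. These have $v=P_u$. By (8) with weights $\pi_j$, their total contribution is
$$\lesssim\epsilon\,\mathbb E\sum_t\frac1K\sum_i\sum_g\varphi\big((P_t-\mu_{i,t})_+/g\big)\lesssim n\epsilon.$$

Such an investigation has at most $2\mathbb EY/\gamma$ other tests in expectation. Adding the investigations of non-quiet arms and those with non-calm starts, the expected number of remaining tests is $\lesssim(n/Q)(\gamma^{-1}+L^{-2}+Le^{-L})$. Each contributes $\lesssim1/g$, so the sum over scales is $\lesssim n\epsilon$.

**Step 4: The second term.** For an investigation starting in slot $\ell$, the second term of (10) in slot $\ell+j$ is at most $b\sum_{j'\le j}(D_{u_{\ell+j'}}+3\epsilon)$. From a calm start, that slot is used with probability at most $\pi_j+L^{-3}$. By (8), calm starts contribute
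$$\lesssim\gamma^{-1/2}\,\mathbb E\sum_t(D_t+\epsilon).$$

For the other starts, use $D\le\lambda+D^2/\lambda$ with $\lambda=\epsilon K^2L^2$. By (5), $\mathbb ED_t^2\lesssim K^2\epsilon^2$. By (7), Lemma 7 and $K\le L^{100}$, these starts contribute
$$\lesssim\gamma^{-1/2}nL^2\big(\lambda e^{-L}+K^2\epsilon^2/\lambda\big)\lesssim\gamma^{-1/2}n\epsilon.$$
Both bounds are summable over scales, which proves the regret claim.

**Step 5: Shortfall.** The maximal shortfall is at most the sum of the regret, $2\sum_t((P_t-\mu_t^*)_++\epsilon)$, and the largest absolute partial sum of the noise. By Doob's inequality, the last term has expectation $\lesssim\sqrt n\le n\epsilon$. ∎

### A.9 Expected Cumulative Regret

We prove Theorem 1(a). By Lemmas 2 and 3 and Markov's inequality, we can fix $H$ and then $H'$ so that a phase at an admissible level triggers a doubling with probability at most $1/4$. From now on, constants may depend on $H$ and $H'$.

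**Step 1: An admissible level.** Fix an epoch of $n$ steps. If $\epsilon_n\ge1$, its regret is at most $2n=2\Psi(n)$. Otherwise let $m_i=m_i(\epsilon_n,n)\le n$ and $w_i=\lfloor n/m_i\rfloor\ge n/(2m_i)$. Let $\eta$ be the least power of two with $\eta\ge2\epsilon_n$. It is at least the initial level, since $n\epsilon_n^2\ge K$. We check Definition 3.

1. Take two rounds of the epoch at distance at most $2w_i$. If $d_i\le1$, their means differ by at most $C_im_i^{-d_i}\le\epsilon_n$. If $d_i>1$, summing one-round changes gives at most $2w_iC_i(2n)^{-d_i}\le\epsilon_n$.
2. We have $\sum_i1/w_i\le2\sum_im_i/n\le\eta^2$.
3. If $w_i<K/\eta^2$, then $m_i>n\eta^2/(2K)>h$. At most $h\le n\eta^2/K$ arms have $m_i>h$.

**Step 2: Sum over phases.** A phase with $\epsilon>1/\gamma_0$ is the last one and costs at most $2\gamma_0n\epsilon$, which is within the bounds below. By Lemma 3, the phases with $\epsilon\ge\eta$ cost $O(\sum_j4^{-j}n2^j\eta)=O(n\eta)$ in total.

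In a phase with $\epsilon<\eta$, the expected regret is at most $2\mathbb E\sum_t(D_t+\eta)$ plus the expected final shortfall. The final shortfall exceeds $H'n\epsilon$ by at most one step's increment. The largest increment has expectation $O(\sqrt n)=O(n\epsilon)$. By Lemma 1, the phase costs $O(\eta\,\mathbb EN+n\sqrt{\epsilon\eta})$.

The lengths $N$ sum to at most $n$, and the second terms form a geometric series. The epoch therefore costs $O(n\eta)=O(\Psi(n))$.

**Step 3: Sum over epochs.** Let $\rho=T/n\ge1$. Since $d_i\le2$,
$$m_i(\rho^{2/3}\epsilon_T,n)\le\rho^{1/3}m_i(\epsilon_T,T),$$
and the same inequality follows for $h$. Also $n(\rho^{2/3}\epsilon_T)^2=\rho^{1/3}T\epsilon_T^2$. Hence $\epsilon_n\le\rho^{2/3}\epsilon_T$, and so $\Psi(n)\le(n/T)^{1/3}\Psi(T)$.

Summing over the epochs with $2n<T$ gives $O(\Psi(T))$. The first two rounds are absorbed because $\Psi(T)\ge1$. ∎

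### A.10 Theoretical Lower Bound

We use random bumps, as in Jia et al. (2023) and Suk (2024), but with a separate block length for each arm.

Choose a reference arm with mean $\frac12+\frac\delta4$. Among the other arms choose a set of *active* arms, with block lengths $\lambda_i\le T$. Put $\Lambda=\sum_i1/\lambda_i$ and $q_i=1/(16\Lambda\lambda_i)$, so that $\sum_iq_i=1/16$.

Each complete block of active arm $i$ independently carries a bump with probability $q_i$. On a bump the mean is $\frac12+\delta\chi$, where $0\le\chi\le1$ and $\chi=1$ on at least half of the block. All other means equal $\frac12$.

**Lemma 11.** *If $\delta\le\frac14\min\{1,\sqrt\Lambda\}$, every algorithm has Bayes regret at least $\delta T/200$.*

*Proof.* Each active arm has at least $T/4$ rounds with $\chi=1$. In any round, some bump is at full height with probability at least half the sum of the relevant $q_i$. So the best arms gain at least $\frac{3\delta}4\cdot\frac12\cdot\frac1{16}\cdot\frac T4\ge\delta T/200$ over the reference arm in expectation.

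It remains to show that the learner gains nothing. Fix a block of arm $i$ and condition on all other blocks. Let $N$ count the pulls of $i$ in this block, and let $\mathbb P_0$ and $\mathbb P_1$ be the laws without and with the bump. For both reward families, $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le4\delta^2\mathbb E_0N$.

The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_1N}\le\sqrt{\mathbb E_0N}+\sqrt{\lambda_i}\,\|\sqrt{\mathbb P_1}-\sqrt{\mathbb P_0}\|_2$. The squared norm is at most the KL divergence, so
$$q_i\mathbb E_1N\le q_i(2+8\lambda_i\delta^2)\mathbb E_0N\le\tfrac5{32}\mathbb E_0N.$$
These pulls gain at most $\delta\big(q_i\mathbb E_1N-\frac14(1-q_i)\mathbb E_0N\big)\le0$ over the reference arm. No other pull gains anything. ∎

*Proof of Theorem 1(b).* Let $\epsilon=\min\{1,\epsilon_T\}$ and $m_i=m_i(\epsilon,T)$, so that $\sum_im_i+Kh\ge T\epsilon^2$. Set $\delta=\epsilon/120$. Lemma 11 applies whenever $\Lambda\ge\epsilon^2/900$.

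A constant mean satisfies every constraint of the profile. If $m_i>1$, constraint $i$ is also satisfied by any mean that varies by at most $\epsilon$, changes by at most $\epsilon m_i/T$ per round, and is frozen after round $T$. For $d_i\le1$ this follows from $\min(1,x)\le x^{d_i}$. For $d_i>1$ it follows from $t-s\le(t-s)^{d_i}$.

In Cases 2 and 3 we use the shape $\chi(u)=\min\{1,4\min(u,\lambda+1-u)/\lambda\}$ on a block of length $\lambda$. The means then change by at most $4\delta/\lambda$ per round.

*Case 1: $K>T\epsilon^2/200$.* Make all non-reference arms active, with $\lambda_i=T$ and $\chi\equiv1$. The environment is stationary, and $\Lambda\ge\epsilon^2/400$.

*Case 2: $K\le T\epsilon^2/200$ and $\sum_im_i\ge T\epsilon^2/2$.* Take an arm with the smallest $m_i$ as the reference. Make the other arms with $m_i>1$ active, with $\lambda_i=\lceil T/m_i\rceil$. Their $m_i$ sum to at least $T\epsilon^2/4-K\ge T\epsilon^2/8$, so $\Lambda\ge\epsilon^2/16$. Every realization lies in $\mathcal E(\mathbf p)$.

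*Case 3: $K\le T\epsilon^2/200$ and $Kh\ge T\epsilon^2/2$.* Here $h\ge100$. Make all non-reference arms active, with $\lambda_i=\lceil100T/h\rceil$. Then $\Lambda\ge\epsilon^2/800$.

At least $h$ entries of the profile have $m_i\ge h$. So a realization with at most $h$ bumps lies in $\mathcal E(\mathbf p)$ after relabelling. The expected number of bumps is at most $h/1600$, so the other realizations have probability at most $1/1600$. They contribute at most $\delta T/1600$ to the Bayes regret.

In every case, some environment in $\mathcal E(\mathbf p)$ has expected regret at least $\delta T/400=\Psi(T)/48000$. ∎
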